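\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\vol}{\mathsf{vol}}
\newcommand{\tO}{\widetilde O}
\newcommand{\E}{\mathbb E}
\newcommand{\hL}{\widehat L}
\newcommand{\hQ}{\widehat Q}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\te}{\tilde e}
\newcommand{\myparagraph}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\defn}[1]{\emph{\textbf{#1}}}

\begin{document}
\title{Parallel Local Graph Clustering in Nearly Linear Work,\\ from Memory and from Disk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local clustering algorithms diffuse probability mass from a seed vertex and round the result to a cluster. We study the cost of the diffusion in parallel, and when the graph resides on disk. For PageRank, the heat kernel, and the lazy random walk on undirected unweighted graphs, with expected walk length $T\ge1$, we give randomized algorithms that reach degree-normalized error $\epsilon$ in $\tO(1/\epsilon)$ work and $\tO(\min\{\sqrt T,1/\epsilon\})$ depth. The hidden factors are polylogarithmic in the parameters and independent of the size of the graph. Up to such factors, both bounds are optimal for local algorithms without preprocessing. If the adjacency lists of a connected graph are stored in depth-first order and $\tO(1/\epsilon)$ words fit in memory, the algorithms read only $\tO(1+(1/\sqrt T+1/B)/\epsilon)$ disk blocks of size $B$. For PageRank with $T\ge2\log_2(1/\epsilon)$, this is nearly optimal among linear-size layouts that treat vertex names as indivisible. As a consequence, for at least half of the seeds (by volume) in a small set of volume $k$ and conductance $\phi$, we find a cluster of conductance $O(\sqrt{\phi\log k})$ in $\tO(k)$ work and $\tO(1/\sqrt\phi)$ depth.
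\end{abstract}

\section{Introduction}
Graph clustering asks for sets of vertices with many edges among themselves and few edges to the rest of the graph. On a massive graph one often wants a single cluster near a given seed vertex, at a cost governed by the size of that cluster. Spielman and Teng~\cite{ST} introduced such \emph{local} algorithms, using truncated lazy random walks. Later algorithms use PageRank~\cite{ACL} or the heat kernel~\cite{KG,CS}, and local methods have become a standard tool for studying communities in large networks~\cite{LLDM}. All of these algorithms approximate a diffusion from the seed and then apply a sweep cut. Their cost depends on the error tolerance $\epsilon$ and on the expected length $T$ of the underlying walk. To look for a cluster of volume $k$ and conductance $\phi$, one takes $\epsilon\approx1/k$ and $T\approx1/\phi$.

Shun, Roosta-Khorasani, Fountoulakis, and Mahoney~\cite{SRFM} parallelized these algorithms in order to answer a single query quickly. Their algorithms match the work of the sequential versions, which is $O(T/\epsilon)$ for PageRank-Nibble (PR-Nibble). They state no depth bound for PR-Nibble, and their other depth bounds for diffusions are at least linear in the number of walk steps. They also note that loading the graph is not amortized when there are few queries, and they ask for efficient local traversals from disk.

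The sequential bounds have since improved. Cui, Wei, and Yang~\cite{CWY} and Zhou~\cite{Zhou} compute PageRank by enlarging a vertex set $\tO(\min\{\sqrt T,1/\epsilon\})$ times and solving a linear system after each enlargement. A parallel solver gives this method low depth, but its work is $\tO(\min\{\sqrt T/\epsilon,1/\epsilon^2\})$. Li, Xu, Yang, and Zhou~\cite{LXYZ} give a sequential algorithm with $\epsilon^{-1-o(1)}$ expected work, assuming idealized linear solves. Whether $\tO(1/\epsilon)$ work suffices for the guarantee of PR-Nibble, even sequentially, is posed as an open problem in~\cite{CWY}.

\emph{This paper determines the work and depth of local diffusions, and the disk cost of local PageRank, up to polylogarithmic factors in the models described below.} Our algorithms are randomized and apply to undirected unweighted graphs with $T\ge1$.
\begin{itemize}
\item PageRank, the heat kernel, and the lazy walk can each be approximated in $\tO(1/\epsilon)$ work and $\tO(\min\{\sqrt T,1/\epsilon\})$ depth, with no preprocessing (Theorems~\ref{thm:pr} and~\ref{thm:hk}). The same bounds suffice for the stronger residual guarantee of PR-Nibble (Theorem~\ref{thm:acl}). For local algorithms without preprocessing, both bounds are optimal up to polylogarithmic factors (Theorem~\ref{thm:depthlb}).
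\item If a connected graph is stored in depth-first order and the working set fits in memory, the three approximations take $\tO(1+(1/\sqrt T+1/B)/\epsilon)$ transfers of blocks of size $B$. The layout has linear size and does not depend on the seed, $T$, $\epsilon$, or $B$. Note that the bound \emph{decreases} as the walk gets longer. We prove a nearly matching lower bound for PageRank with $T\ge2\log_2(1/\epsilon)$, for every linear-size layout with indivisible vertex names (Theorem~\ref{thm:iolb}).
\item Local clustering with the usual $O(\sqrt{\phi\log k})$ guarantee takes $\tO(k)$ work, $\tO(1/\sqrt\phi)$ depth, and, in this layout, $\tO(1+k\sqrt\phi+k/B)$ transfers (Theorem~\ref{thm:cluster}).
\end{itemize}

Our approach is to grow a set around the seed with random particles. In each round a few particles walk until they leave the current set, and the vertices that collect enough particles join it. We show that $\tO(\sqrt T)$ rounds and $\tO(1/\epsilon)$ particles in total are enough. The main challenge is to move a particle to its exit in polylogarithmic time, although the set depends on all earlier particles. We address it with an online form of approximate Gaussian elimination, whose order is controlled by vertex levels in the manner of push-relabel algorithms. On disk, particles pay for runs of about $\sqrt T$ consecutive adjacency entries instead of single vertices.

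\section{Preliminaries}
\myparagraph{Graph Notation}
The graph $G(V,E)$ is simple, undirected, and unweighted, with $n$ vertices, $m$ edges, and no isolated vertices. We write $d$ for the degree vector, $D$ for the diagonal matrix of degrees, $L$ for the Laplacian, and $\chi_v$ for the indicator vector of $v$. A set $S$ has \defn{volume} $\vol(S)=\sum_{v\in S}d(v)$ and \defn{conductance} $|\partial S|/\min\{\vol(S),2m-\vol(S)\}$, where $\partial S$ is the set of edges leaving $S$. The symbol $\le$ is entrywise, and $\preceq$ is the semidefinite order. A scalar in a vector expression denotes a constant vector, and $x_+=\max\{x,0\}$.

\myparagraph{Diffusions}
For a seed $s$ and $T\ge1$, we consider $p=\psi_T(LD^{-1})\chi_s$, where
\[
\psi_T(z)=\frac1{1+Tz},\qquad \psi_T(z)=e^{-Tz},\qquad\text{or}\qquad \psi_T(z)=(1-z/2)^{2T}.
\]
The first is \defn{PageRank}, with teleportation parameter $\alpha=1/(2T+1)$ in the convention of~\cite{ACL,SRFM}. The second is the \defn{heat kernel}. The third, for integer $2T$, is the \defn{lazy walk} with $2T$ steps. In each case the walk crosses $T$ edges in expectation. An \defn{$\epsilon$-approximation} is a vector $\hat p$, given by its nonzero entries, with $|\hat p-p|\le\epsilon d$.

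Let $Q=L+D/T$, so that the PageRank vector is $DQ^{-1}\chi_s/T$. Let $Q_S^{-1}$ be the inverse of the principal submatrix on $S$, padded with zeros. It is nonnegative and grows entrywise with $S$. The \defn{exit distribution} of a vector $\nu\ge0$ is $e_S(\nu)=\nu-QQ_S^{-1}\nu$. Put $\|w\|_Q^2=w^\top Qw$ and $\|\nu\|_*^2=\nu^\top Q^{-1}\nu$. Since $L\mathbf1=0$ and $Q\succeq D/T$,
\begin{equation}\label{eq:basic}
Q^{-1}d=T,\qquad \|\nu\|_*^2\le T\sum_v\frac{\nu(v)^2}{d(v)},\qquad \|w\|_\infty^2\le T\|w\|_Q^2 .
\end{equation}
We use two more elementary facts. Let $\mu\ge0$. The off-diagonal entries of $Q$ are nonpositive, so
\begin{equation}\label{eq:plus}
\text{if $(Qx)(v)\le\mu(v)$ wherever $x(v)>0$, then $Qx_+\le\mu$.}
\end{equation}
Next, let $x\ge0$ satisfy $Qx\le\chi_v$. For $\tau>0$, the \defn{slice} $y=\min\{(x-\tau)_+,\tau\}$ is a nondecreasing $1$-Lipschitz function of $x$, and hence
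\begin{equation}\label{eq:slice}
y^\top Ly\le y^\top Lx\le y^\top Qx\le\tau .
\end{equation}

\myparagraph{Parallel Model}
We use the work-depth model with concurrent reads and writes. Arithmetic on real numbers and drawing a uniform random number have unit cost. The graph is given by adjacency arrays. We write $\delta$ for the failure probability and assume $\epsilon,\delta\le1/2$. The notation $\tO$ hides factors polylogarithmic in $T$, $1/\delta$, and the size and accuracy parameters of the statement in which it appears. It hides no dependence on $n$.

\myparagraph{Disk Model}
The graph is stored in blocks of $B$ words, and we count the blocks that a query transfers to memory~\cite{AV}. Transfers are counted separately from work and may be issued concurrently. We assume that the $\tO(1/\epsilon)$ words retained by a query fit in memory.

\myparagraph{Parallel Primitives}
We use sorting, prefix sums, and balanced search trees with subtree sums. Such trees support weighted sampling and batch updates with polylogarithmic work per item and polylogarithmic depth~\cite{BFS}.

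We also use the solver of Peng and Spielman~\cite{PS}. Let $M$ be a positive definite, symmetric, diagonally dominant matrix with nonpositive off-diagonal entries, $z$ nonzeros, and condition number $\kappa$. With constant probability, the solver finds a solution of relative error $\xi$ in the $M$-norm, in $z\log^{O(1)}(z\kappa/\xi)$ work and $\log^{O(1)}(z\kappa/\xi)$ depth. We check the residual of every solve and repeat until it is acceptable.

Finally, we use the matrix Freedman inequality~\cite{Tropp}. If $X_i$ are symmetric $r\times r$ martingale differences with $\|X_i\|\le a$, then
\begin{equation}\label{eq:freedman}
\Pr\Bigl[\exists j:\ \Bigl\|\sum_{i\le j}X_i\Bigr\|\ge t\ \text{ and }\ \Bigl\|\sum_{i\le j}\E_{i-1}X_i^2\Bigr\|\le\sigma^2\Bigr]\le2r\exp\Bigl(-\frac{t^2/2}{\sigma^2+at/3}\Bigr).
\end{equation}

\section{Parallel Algorithms}
All of our algorithms share two components. Section~\ref{sec:sampler} shows how to sample exits from a growing set, and Section~\ref{sec:groups} describes the disk layout. Sections~\ref{sec:pr}--\ref{sec:hk} compute the diffusions, and Section~\ref{sec:sweep} turns PageRank into a cluster.

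\subsection{Sampling Exits}\label{sec:sampler}
We maintain a set $S$ of \defn{active} vertices. It starts empty and grows in at most $K$ batches of total volume at most $K$, where $K\ge2$. Each batch may depend on all earlier random choices. Our goal is to sample approximately from $e_S(\nu)$.

\myparagraph{The Comb}
Let $\ell=\lfloor\log_2T\rfloor+1$. Attach to each vertex $u$ a path of copies $u=u_0,u_1,\dots,u_{\ell-1}$, called its \defn{tooth}. The copy $u_i$ has \defn{level} $i$, and the edge $u_iu_{i+1}$ has weight $2^{-i}d(u)$. Join $u_{\ell-1}$ to a ground vertex with weight $d(u)/(T-2^{\ell-1}+1)$. The resistance along the tooth from $u_i$ to the ground is then $(T-2^i+1)/d(u)$.

Let $\hL$ be the Laplacian of $G$ with its teeth, omitting the ground edges. Let $\hQ$ be $\hL$ with the ground weights added to the diagonal. The Schur complement of $\hQ$ onto level $0$ is $Q$. In particular, $\nu^\top\hQ^{-1}\nu=\|\nu\|_*^2$ when $\nu$ is supported on level $0$.

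\myparagraph{Elimination}
Each vertex has a current level $\lambda(u)$, initially $0$. Copies below that level have been eliminated, and $u_{\lambda(u)}$ is the \defn{front} copy. The current \defn{network} consists of a weighted multigraph $H$ on the front copies, together with the tooth edges above them. Initially $H=G$. We regard every edge of $G$ and every tooth edge as $\rho$ parallel edges of equal weight, for a parameter $\rho$ chosen below.

Write $d_\lambda(u)=2^{-\lambda(u)}d(u)$, and let $L_H$ be the Laplacian of $H$, indexed by $V$. A \defn{step} eliminates the front copies of the vertices in
\[
F=\{u\in S:\ \lambda(u)<\ell-1\ \text{ and }\ (L_H\lambda)(u)\le d_\lambda(u)/2\},
\]
and increments their levels. Thus a vertex rises unless it is already above its neighbors on average. We also write $F$ for the set of eliminated copies. Each batch is followed by $28\ell^3$ steps.

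We eliminate with the terminal walks of~\cite{DGGP,SZ}. For each network edge that meets $F$, both ends perform independent random walks in the network until they are outside $F$. The edge is replaced by one edge between the two final positions, whose resistance is the total resistance of the combined walk. Loops are discarded. We save the edges that were incident to each eliminated copy.

The expected result is the exact Schur complement. Indeed, a walk with edge weights $w_1,\dots,w_r$ and interior in $F$ is generated from its $i$-th edge with probability $\omega/w_i$, where $\omega$ is $\prod_jw_j$ divided by the product of the interior weighted degrees. It receives weight $1/\sum_i w_i^{-1}$. Its expected contribution is therefore $\omega$, as in the Schur complement.

\myparagraph{Particles}
A \defn{particle} starts on level $0$. At an eliminated copy it follows a saved edge, chosen in proportion to weight. At the front copy of an active vertex $u$, it chooses in proportion to weight among the edges of $H$ and a \defn{leak} of weight $d(u)/(T-2^{\lambda(u)}+1)$. It disappears if it takes the leak, and it stops when it is at an inactive vertex. For a starting distribution $\nu$, let $\te(\nu)$ be the distribution of the stopping vertex. This extends to a nonnegative linear map.

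\begin{theorem}\label{thm:sampler}
For a suitable $\rho=O(\ell^2\log(\ell K))$, the structure fails (as defined below) with probability at most $1/100$. The execution halted at failure has the following properties.
\begin{enumerate}
\item[(a)] The updates take $\tO(K)$ expected work in total and $\tO(1)$ expected depth per batch. Between batches, $q\le K$ particles take $\tO(q)$ expected work and $\tO(1)$ expected depth.
\item[(b)] Between batches, $\|\te(\nu)-e_S(\nu)\|_*\le\|\nu\|_*/19$ for every $\nu\ge0$.
\item[(c)] Fix $\nu\ge0$ in advance. If $A_t$ is the $t$-th batch and $\te_t$ is the value of $\te(\nu)$ just before it is activated, then $\E\sum_t\sum_{v\in A_t}\te_t(v)^2/d(v)\le16\|\nu\|_*^2$.
\end{enumerate}
\end{theorem}

We first set up notation. Let $L_j$ be the Laplacian of the network after $j$ steps, padded with zeros, and let $\E_{j-1}$ condition on everything before step $j$. Then $\E_{j-1}L_j$ is a Schur complement of $L_{j-1}$, so $P_j=L_{j-1}-\E_{j-1}L_j$ is positive semidefinite. Moreover, $P_jy=0$ whenever $y$ is harmonic for $L_{j-1}$ at the copies eliminated in step $j$. With $N_j=\sum_{i\le j}(L_i-\E_{i-1}L_i)$, we have
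\begin{equation}\label{eq:factor}
\hL+N_j=L_j+\sum_{i\le j}P_i .
\end{equation}

Define $h(u_i)=(\ell-i)/(2\ell)$. Let $M_j$ be obtained from $L_j$ by multiplying the weight of each edge $ab$ by $h(a)+h(b)\le1$. Put $N'_j=\sum_{i\le j}(M_i-\E_{i-1}M_i)$. The state after step $j$ is \defn{good} if $N_j$ and $N'_j$ both lie between $-\hL/20$ and $\hL/20$. The structure \defn{fails} at the first state that is not good.

\begin{lemma}\label{lem:drift}
In a good state, $u$ has weighted degree at most $3d_\lambda(u)$ in $H$. A move from a copy eliminated in the next step takes the tooth edge with probability at least $1/4$, and raises the level by at least $1/8$ in expectation.
\end{lemma}
\begin{proof}
Let $y$ be the indicator of $\{u_i:i\ge\lambda(u)\}$. By~\eqref{eq:factor}, the degree of $u$ is $y^\top L_jy\le\frac{21}{20}y^\top\hL y\le3d_\lambda(u)$. The upward tooth edge has weight $d_\lambda(u)$, which gives the probability bound. For $u\in F$, the expected rise is at least $(d_\lambda(u)-(L_H\lambda)(u))/(4d_\lambda(u))\ge1/8$.
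\end{proof}

The next proof follows the martingale method of Kyng and Sachdeva~\cite{KS}. They control the variance by eliminating in random order. Our order is adaptive, and we use $M_j$ as a matrix potential instead.

\begin{lemma}\label{lem:good}
For a suitable $\rho=O(\ell^2\log(\ell K))$, the failure probability is at most $1/100$.
\end{lemma}
\begin{proof}
Let $C_j$ be the conditional expectation of the Laplacian of the edges created in step $j$. Suppose that all states before step $j$ are good. We claim that
\begin{equation}\label{eq:var}
\sum_{i\le j}C_i\preceq2112\,\ell^2\hL .
\end{equation}
Fix a vector $y$. Let $\bar y$ and $\bar h$ agree with $y$ and $h$ outside $F$ and be harmonic for $L_{j-1}$ on $F$. Write $\nabla_e$ for the difference across an edge $e$, and $w_e$ for its weight. With sums taken over the edges that meet $F$,
\[
y^\top C_jy=\sum_e w_e(\nabla_e\bar y)^2,\qquad y^\top P_jy=\sum_e w_e(\nabla_e(y-\bar y))^2 .
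\]
Every Laplacian $L'$ satisfies the following identity, in which products of vectors are entrywise:
\[
\sum_{e=ab}w_e\,(g(a)+g(b))(\nabla_ex)^2=2\langle gx,L'x\rangle-\langle L'g,x^2\rangle .
\]
The vectors $L_{j-1}\bar y$ and $L_{j-1}\bar h$ vanish on $F$, and they equal $(\E_{j-1}L_j)y$ and $(\E_{j-1}L_j)h$. Thus the right side is the same for $(L_{j-1},\bar h,\bar y)$ as for $(\E_{j-1}L_j,h,y)$. By Lemma~\ref{lem:drift} and optional stopping, $\bar h\le h-1/(16\ell)$ on $F$. It follows that
\[
y^\top(\E_{j-1}M_j)y\le\bar y^\top M_{j-1}\bar y-\frac{y^\top C_jy}{16\ell}.
\]
Also,
\[
\bar y^\top M_{j-1}\bar y-y^\top M_{j-1}y\le2\sum_ew_e|\nabla_e\bar y|\,|\nabla_e(y-\bar y)|\le\frac{y^\top C_jy}{32\ell}+32\ell\,y^\top P_jy .
\]
Hence $C_j\preceq32\ell(M_{j-1}-\E_{j-1}M_j)+(32\ell)^2P_j$, and likewise for every earlier step. Now
\[
\sum_{i\le j}(M_{i-1}-\E_{i-1}M_i)\preceq M_0+N'_{j-1}\preceq2\hL,\qquad \sum_{i\le j}P_i\preceq\hL+N_{j-1}\preceq2\hL .
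\]
Summing proves~\eqref{eq:var}.

For every initial edge, its weight times the effective resistance between its ends in $\hL$ is at most $1/\rho$. Terminal walks preserve this property, by the triangle inequality for effective resistance. Conjugate all matrices by $\hL^{+/2}$, the square root of the pseudoinverse. Each sampled edge then contributes a matrix $0\preceq Y\preceq I/\rho$, whose variance is at most $\E Y/\rho$. Reveal the samples one at a time, and stop at failure. For both $N_j$ and $N'_j$, inequality~\eqref{eq:freedman} applies with $a=1/\rho$, $\sigma^2=2112\ell^2/\rho$, and $t=1/20$.

It remains to bound the dimension. Only copies of active vertices and their neighbors in $G$ occur, and there are at most $(\ell+1)K$ of these. Apply Gram--Schmidt to their vectors $\hL^{+/2}\chi_a$ in order of discovery. The coordinates of each vector are determined before any step uses it. In these coordinates we therefore have martingales of dimension $(\ell+1)K$, and the lemma follows.
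\end{proof}

\begin{lemma}\label{lem:short}
Let $Q_H$ be $L_H$ with the leak weights added to the diagonal. After the steps of a batch, if there has been no failure, every $x$ supported on $S$ satisfies $\sum_ud_\lambda(u)x(u)^2\le14\ell\,x^\top Q_Hx$.
\end{lemma}
\begin{proof}
First consider any good state. Put $W=\sum_ud_\lambda(u)x(u)^2$, and let $W^F$ be the part of this sum over the next set $F$. For $g=\lambda+1$, we have
\[
(x(a)-x(b))^2\ge(g(a)-g(b))\Bigl(\frac{x(a)^2}{g(a)}-\frac{x(b)^2}{g(b)}\Bigr),
\]
and therefore $x^\top L_Hx\ge\sum_u(L_H\lambda)(u)x(u)^2/g(u)$. For active $u\notin F$ below the top level, the coefficient of $x(u)^2$ is at least $d_\lambda(u)/(2\ell)$. At the top level it is nonnegative, and the leak is at least $d_\lambda(u)/2$. On $F$ it is at least $-3\ell d_\lambda(u)$. Thus
\begin{equation}\label{eq:hardy}
W\le2\ell\,x^\top Q_Hx+7\ell^2W^F .
\end{equation}

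Now take $x$ in the final state $j$ of the batch. Extend it to a vector $y$ on the comb that is harmonic above the front and, working backward through the steps, at each eliminated copy. By~\eqref{eq:factor}, $y^\top(\hQ+N_j)y=x^\top Q_Hx$. Hence $\mathcal E=y^\top\hQ y$ is at most $2x^\top Q_Hx$.

For each state $i$ of this batch, define $W_i$ from the values of $y$ on the front at that time. By~\eqref{eq:factor}, the corresponding quadratic form in~\eqref{eq:hardy} is at most $y^\top(\hQ+N_i)y\le2\mathcal E$. So $W_i\le4\ell\mathcal E+7\ell^2W_i^F$.

When $u$ rises, $d_\lambda(u)$ is halved. Using $\frac12(a+b)^2\le\frac34a^2+\frac32b^2$, we get $W_{i+1}\le W_i-\frac14W_i^F+\frac32\xi_i$, where $\xi_i$ is the energy of $y$ on the tooth edges just eliminated. Therefore
\[
W_{i+1}-4\ell\mathcal E\le\Bigl(1-\frac1{28\ell^2}\Bigr)(W_i-4\ell\mathcal E)+\tfrac32\xi_i,\qquad\sum_i\xi_i\le\mathcal E .
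\]
At the start of the batch $W_i\le T\mathcal E$, because the tooth of $u$ has resistance $T/d(u)$ to the ground. After $28\ell^3$ steps, $W\le(4\ell+Te^{-\ell}+\frac32)\mathcal E\le7\ell\mathcal E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampler}]
(a) We store an edge of $G$ once one of its ends is active, and a tooth edge once its lower end is eliminated. If a replacement edge is identified with the edge that it replaces, at most $\rho(\ell+1)K$ edges are ever stored. By Lemma~\ref{lem:drift}, each edge end makes at most $8\ell$ moves in expectation over the whole execution.

We keep the edges at each vertex in a search tree, and we retest membership in $F$ only at vertices that were just activated, raised, or touched. Apart from activation and a fixed overhead per step, all of this work can be charged to the moves, at polylogarithmic cost each. A move ends its walk with probability at least $1/4$, so a step has polylogarithmic expected depth.

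By the same drift, a particle leaves the eliminated copies within $8\ell$ expected moves from any start. This time therefore has an exponential tail at scale $O(\ell)$. On the front, let $\omega(u)$ be the total weight at $u$, including the leak. Lemmas~\ref{lem:drift} and~\ref{lem:short} give $\sum_u\omega(u)x(u)^2\le43\ell\,x^\top Q_Hx$ for $x$ supported on $S$. The transition matrix restricted to $S$ is nonnegative and self-adjoint with respect to $\omega$, so its spectral radius is at most $1-1/(43\ell)$. Since $1/T\le\omega(u)\le4d(u)$, a particle survives $i$ moves on the front with probability at most $\sqrt{4KT}\,e^{-i/(43\ell)}$. This proves (a).

(b) Let $\tQ=\hQ+N_j$, and let $\widehat S$ be the set of copies of active vertices. Let $x$ be supported on $\widehat S$ and satisfy $\tQ x=\nu$ there. We first show that $\te(\nu)=\nu-\tQ x$. Both sides are supported on the level-$0$ copies of inactive vertices. For such a vertex $v$, let $g(a)$ be the probability that a particle at $a$ stops at $v$. Extend $g$ harmonically above the active front, and by zero above inactive vertices. By~\eqref{eq:factor}, $\tQ g$ vanishes on $\widehat S$. Thus $(\nu-\tQ x)(v)=\langle g,\nu-\tQ x\rangle=\langle g,\nu\rangle$, as required.

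Define $x^0$ in the same way using $\hQ$, so that $e_S(\nu)=\nu-\hQ x^0$. The vector $r=\te(\nu)-e_S(\nu)$ equals $\hQ(x^0-x)-N_jx$, and it vanishes on $\widehat S$. Hence
\[
\|r\|_*^2=-\langle\hQ^{-1}r,N_jx\rangle\le\tfrac1{20}\|r\|_*\|x\|_{\hQ}.
\]
Finally, $\frac{19}{20}\|x\|_{\hQ}^2\le x^\top\tQ x=\nu^\top x\le\|\nu\|_*\|x\|_{\hQ}$, which proves (b).

(c) The vector $x$ maximizes $2\nu^\top x-x^\top\tQ x$ among vectors supported on $\widehat S$. The maximum $\Phi=x^\top\tQ x$ starts at $0$, and it is at most $2\|\nu\|_*^2$ in every good state.

When $A_t$ is activated, we may add to $x$ the level-$0$ vector $y$ that equals $\te_t(v)/(4d(v))$ on $A_t$. Since $y^\top\tQ y\le4y^\top Dy$, the maximum grows by at least $\sum_{v\in A_t}\te_t(v)^2/(4d(v))$.

In step $i$, keeping the old maximizer shows that $\Phi$ falls by at most $\Delta_i=x^\top(N_i-N_{i-1})x$. This variable is bounded, it has conditional mean zero, and $\Delta_i\ge-x^\top C_ix\ge-\Phi\ge-2\|\nu\|_*^2$. Add up the changes in $\Phi$ through the last good state, and use this lower bound for the failing step, if there is one. We find that one quarter of the sum in (c) is at most $4\|\nu\|_*^2+\sum_i\Delta_i$, where $i$ ranges over all executed steps. The last sum has mean zero.
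\end{proof}

\subsection{Groups and the Disk Layout}\label{sec:groups}
Our algorithm activates vertices in \defn{groups}, which partition $V$. Each group $Y$ has a \defn{price} $c(Y)\ge\vol(Y)$. With ordinary adjacency arrays, every vertex $v$ is its own group and has price $d(v)$.

The \defn{depth-first layout} of a connected graph lists the vertices in preorder of any spanning tree, and concatenates their adjacency lists into an array of $2m$ cells. A cell records the vertex that owns it, together with the name, degree, and list position of the neighbor. One more array locates the seed. The layout has $O(m)$ words and is built in $O(m)$ time.

Groups in this layout are determined at query time from a parameter $0<\eta\le1/2$. Let $J=\lceil\log_2(1/\eta)\rceil$. If $T<J$, we use single vertices as above. Otherwise, put $b=\min\{\lfloor\sqrt{T/J}\rfloor,2m\}$ and cut the array into intervals of $b$ cells. A vertex of degree greater than $b$ is its own group, with price $d(v)$. The other vertices whose lists begin in a common interval form a \defn{light} group, with price $2b$. The group and price of a neighbor can be computed without a transfer, and reading a group $Y$ takes $O(1+c(Y)/B)$ transfers.

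A light group need not be connected, or even have small diameter. Nevertheless, mass that is small on every group has little effect on PageRank.

\begin{lemma}\label{lem:spread}
For either choice of groups, let $a\ge0$ satisfy $\|a\|_1\le1$ and $a(Y)\le\eta c(Y)$ for every group $Y$. Then $Q^{-1}a\le18\eta T$.
\end{lemma}
\begin{proof}
For single vertices this follows from~\eqref{eq:basic}. Otherwise, fix $v$ and let $g=Q^{-1}\chi_v$. Then $g\ge0$ and $d^\top g=T$. With $g'=(g-\eta T)_+$, we have $(Q^{-1}a)(v)=\langle g,a\rangle\le\eta T+\langle g',a\rangle$.

Since $g\le T$, the vector $g'$ is the sum of the slices of $g$ at $\tau_j=2^j\eta T$, for $0\le j<J$. The $j$-th slice varies only on edges that meet $X_j=\{g>\tau_j\}$. Also, $\sum_j\tau_j\vol(X_j)\le2d^\top g$. By~\eqref{eq:slice} and Cauchy--Schwarz,
\[
\sum_{e\in E}|\nabla_eg'|\le\sum_j\sqrt{\tau_j\vol(X_j)}\le\sqrt{2TJ}.
\]
Give each cell the value of $g'$ at its owner. These values sum to at most $T$. A depth-first tour crosses each tree edge twice, so their total variation along the array is at most $2\sqrt{2TJ}$.

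Associate with each light group its interval, extending the last interval to the left so that it has $b$ cells. Each cell lies in at most two of these windows. The maximum of $g'$ on a light group is at most the average over its window plus the variation within the window. The light groups therefore contribute at most
\[
2\eta\bigl(2T+4b\sqrt{2TJ}\bigr)\le16\eta T
\]
to $\langle g',a\rangle$. The remaining groups contribute at most $\eta\,d^\top g'\le\eta T$.
\end{proof}

\subsection{PageRank}\label{sec:pr}
Figure~\ref{fig:alg} shows the algorithm. Its input is a sparse vector $\mu\ge0$ with $\|\mu\|_1\le1$. A particle from $\mu$ starts at $v$ with probability $\mu(v)$, and is discarded with the remaining probability.

The procedure \textsc{Grow} activates a group once the group has collected as many particles as its price. If $\mu$ has $z$ nonzeros, the procedure uses
\[
R=\min\{\lceil100\sqrt T\rceil,\lceil1/\eta\rceil\},\qquad\Lambda=C\log(z+1/\eta),\qquad q=\lceil\Lambda/(\eta R)\rceil,\qquad K=qR,
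\]
for a large constant $C$. The activated groups have total price at most $K=\tO(1/\eta)$, so Theorem~\ref{thm:sampler} applies. A call is abandoned, and returns the empty set, if its work or depth exceeds $100$ times the expected bound from part (a) of that theorem. The procedure \textsc{Diffuse} solves a linear system on the resulting set and repeats with the residual.

\begin{figure}[t]
\begin{algorithmic}[1]
\Procedure{Grow}{$\mu$, $\eta$}
\State start a new sampler with $S=\emptyset$ and all group counters zero
\For{$t=1$ to $R$}
\State run $q$ independent particles from $\mu$ in parallel
\State for each particle that stops, increment the counter of the group where it stops
\State activate in one batch all inactive groups $Y$ whose counter is at least $c(Y)$
\EndFor
\State \Return $S$
\EndProcedure
\smallskip
\Procedure{Diffuse}{$\mu$, $\theta$, $\delta$}
\State $I=\lceil\log_2(8/(\theta^2\delta))\rceil$; \ $\eta=\theta/(74I)$; \ $x=0$; \ $U=\emptyset$
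\For{$i=1$ to $I$}
\State $S=\textsc{Grow}(\mu,\eta)$; \ $U=U\cup S$
\State find $\tilde x$ supported on $S$ with $|Q\tilde x-\mu|\le\eta d/2$ on $S$ \Comment{parallel solver}
\State $y=(\tilde x-\eta T/2)_+$; \ $x=x+y$; \ $\mu=\mu-Qy$
\EndFor
\State \Return $(x,U)$
\EndProcedure
\end{algorithmic}
\caption{Pseudocode for parallel local PageRank.}\label{fig:alg}
\end{figure}

It is important that one call makes progress on any fixed part $\nu$ of $\mu$, without knowing that part.

\begin{lemma}\label{lem:grow}
Fix $0\le\nu\le\mu$, and let $S=\textsc{Grow}(\mu,\eta)$. There is a random vector $w$ with
\[
(Q^{-1}-Q_S^{-1})\nu\le36\eta T+w\qquad\text{and}\qquad\E\|w\|_Q^2\le\tfrac12\|\nu\|_*^2 .
\]
\end{lemma}
\begin{proof}
For a group $Y$, let $Z$ be its counter. Let $\bar Z$ be the sum, over the particles so far, of the conditional probabilities of stopping in $Y$. The process $\exp(\bar Z/2-Z)$ is a supermartingale. The probability of ever having both $Z<c(Y)$ and $\bar Z>\Lambda c(Y)$ is therefore at most $e^{1-\Lambda/2}$.

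Particles stop only in the support of $\mu$ or at neighbors of active vertices. We can thus take a union bound over at most $z+K$ groups, indexed in order of discovery. Together with Theorem~\ref{thm:sampler} and Markov's inequality, this shows that, with probability at least $9/10$, no counter lags in this way, the sampler does not fail, and the call is not abandoned. Outside this event, take $w=Q^{-1}\nu$.

On this event, let $S_t$ be the active set during round $t$, and let $\te_t$ be the value of $\te(\nu)$ in that round. Write
\[
\frac1R\sum_t\te_t=a+\frac oR,
\]
where $o(v)=\te_t(v)$ if $v$ is activated at the end of round $t$, and $o(v)=0$ if $v$ is never activated. Thus $a$ collects the rounds after which the counter was still below the price. Since $\nu\le\mu$, we have $a(Y)\le\Lambda c(Y)/(qR)\le\eta c(Y)$. Lemma~\ref{lem:spread} gives $Q^{-1}a\le18\eta T$.

If $R=\lceil1/\eta\rceil$, then $o(Y)/R\le\eta$ for every group, so the same lemma applies to $o/R$. In this case put $o'=0$. Otherwise put $o'=o/R$. By~\eqref{eq:basic}, $\|o'\|_*^2\le10^{-4}\sum_vo(v)^2/d(v)$. Since $S_t\subseteq S$,
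\[
(Q^{-1}-Q_S^{-1})\nu\le\frac1R\sum_tQ^{-1}e_{S_t}(\nu)\le36\eta T+w,\qquad w=Q^{-1}\Bigl(o'+\frac1R\sum_t\bigl(e_{S_t}(\nu)-\te_t\bigr)\Bigr).
\]
Parts (b) and (c) of Theorem~\ref{thm:sampler} now give $\E\|w\|_Q^2\le(32\cdot10^{-4}+2/19^2+1/10)\|\nu\|_*^2$.
\end{proof}

\begin{theorem}\label{thm:pr}
Let $T\ge1$ and $0<\theta\le1/2$. Let $\mu\ge0$ have $z$ nonzeros and $\|\mu\|_1\le1$. With probability at least $1-\delta$, \textsc{Diffuse} returns a set $U$ of volume $\tO(1/\theta)$ and a vector $x\ge0$ with
\[
Qx\le\mu\qquad\text{and}\qquad Q^{-1}\mu-\theta T\le x\le Q_U^{-1}\mu,
\]
in $\tO(z+1/\theta)$ work and $\tO(\min\{\sqrt T,1/\theta\})$ depth. For $\mu=\chi_s$, the vector $Dx/T$ is a $\theta$-approximation of PageRank. In the depth-first layout it is found with $\tO(1+(1/\sqrt T+1/B)/\theta)$ transfers.
\end{theorem}
\begin{proof}
Let $\mu_i$ be the residual after iteration $i$, with $\mu_0=\mu$. By~\eqref{eq:basic} and~\eqref{eq:plus}, the vector $y$ in iteration $i$ satisfies $Qy\le\mu_{i-1}$ and $y\ge Q_S^{-1}\mu_{i-1}-\eta T$. Hence $\mu_i\ge0$. Its mass is at most $1$, since $\mathbf1^\top Qy\ge0$. It follows that $Qx\le\mu$. As $x$ is supported on $U$, we also have $x\le Q_U^{-1}\mu$.

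To measure progress, define
\[
\Psi_i=\min\{\|w\|_Q^2:\ w\ge Q^{-1}\mu_i-37i\eta T\},
\]
and note that $\Psi_0\le\|\mu\|_*^2\le T$. Let $w^*$ attain $\Psi_i$, and put $\nu=Qw^*$. The optimality conditions say that $\nu\ge0$, and that $\nu(v)=0$ unless the constraint at $v$ is tight. At a tight vertex, the nonnegative slack vector vanishes, so $Q$ applied to the slack is nonpositive there. This gives $\nu(v)\le\mu_i(v)$. We have shown that
\[
0\le\nu\le\mu_i,\qquad Q^{-1}(\mu_i-\nu)\le37i\eta T,\qquad\|\nu\|_*^2=\Psi_i .
\]
This is a finite form of the decomposition by reduced functions in potential theory.

Apply Lemma~\ref{lem:grow} to $\nu$ in iteration $i+1$. We obtain
\[
Q^{-1}\mu_{i+1}\le Q^{-1}(\mu_i-\nu)+(Q^{-1}-Q_S^{-1})\nu+\eta T\le37(i+1)\eta T+w .
\]
Therefore $\E\Psi_{i+1}\le\frac12\E\Psi_i$, and $\Psi_I\le\theta^2T/4$ with probability at least $1-\delta/2$. In that case~\eqref{eq:basic} gives $Q^{-1}\mu-x=Q^{-1}\mu_I\le37I\eta T+\theta T/2=\theta T$.

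Each iteration adds $\tO(1/\theta)$ nonzeros to the residual, and takes $\tO(z+1/\theta)$ work and $\tO(R)$ depth. Limiting each solve to $O(\log(I/\delta))$ attempts adds at most $\delta/2$ to the failure probability.

On disk, only activated groups are read, and their total price in a call is at most $K$. If $b=\lfloor\sqrt{T/J}\rfloor$, there are at most $K/b$ of them. If $b=2m$, there is only one group. If $T<J$, there are at most $K=\tO(K/\sqrt T)$. In every case a call makes $\tO(1+K/\sqrt T+K/B)$ transfers.
\end{proof}

\subsection{PR-Nibble}
PR-Nibble stops when its residual $r$ satisfies $0\le r<\epsilon d$. This is stronger than an $\epsilon$-approximation. We obtain it by applying Theorem~\ref{thm:pr} at a decreasing sequence of time scales. Since the smallest scale is constant, we do not claim the improved transfer bound here.

\begin{theorem}\label{thm:acl}
For $T\ge1$, with probability at least $1-\delta$, one can find $x\ge0$ whose support has volume at most $23/\epsilon$ and whose residual $r=\chi_s-Qx$ satisfies $0\le r<\epsilon d$. This takes $\tO(1/\epsilon)$ work and $\tO(\min\{\sqrt T,1/\epsilon\})$ depth. The vector $Dx/T$ is the PageRank vector of $\chi_s-r$.
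\end{theorem}
\begin{proof}
Let $\gamma_0=\epsilon/23$ and $\theta=\gamma_0/\ell$. For $1\le t\le T$, put $Q^{(t)}=L+D/t$ and $f_t(r)=(Q^{(t)})^{-1}r/t$. A \emph{push at scale $t$ and threshold $\gamma$} applies Theorem~\ref{thm:pr} to the current residual, with $t$ in place of $T$, and obtains a vector $\tilde x$. It then adds $y=(\tilde x-\gamma t)_+$ to $x$. By~\eqref{eq:plus}, $Qy\le Q^{(t)}y\le r$, so the residual stays nonnegative. Moreover,
\begin{equation}\label{eq:push}
f_t(r)-\gamma-\theta\le y/t\le(f_t(r)-\gamma)_+ .
\end{equation}
Start from $x=0$ and make one push at scale $T$ and threshold $\gamma_0$. Afterward $f_T(r)\le\gamma_0+\theta$.

Suppose that $g=f_{2t}(r)\le\gamma$, where $\gamma\ge\gamma_0$. Make $\ell$ pushes at scale $t$ and threshold $\gamma$. Let $W=(Q^{(t)})^{-1}D/t$, which is nonnegative. After pushes that total $tu$, the residual $r'$ satisfies
\[
f_t(r')=2g-Wg-u+(1-t/T)Wu .
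\]
If $0\le u\le g$, the right side is at most $\gamma+(g-u)$. By~\eqref{eq:push}, the next push preserves $u\le g$. So the $\ell$ pushes total at most $t\gamma$ at every vertex. Replace $(x,r)$ by the average of the $\ell$ states that preceded them. By~\eqref{eq:push} and linearity,
\[
f_t(r)\le\gamma+\theta+\gamma/\ell\le(1+2/\ell)\gamma .
\]
Halving the scale $\ell-1$ times gives $f=f_t(r)\le e^2\gamma_0$ for some $t<2$. As $f\ge0$, we have $r=tLf+Df\le3e^2\gamma_0d<\epsilon d$. There are at most $\ell^2$ pushes, and we run each with failure probability $\delta/\ell^2$.

For the support, let $x^*$ minimize $\frac12x^\top Qx-(\chi_s-\gamma_0d)^\top x$ over $x\ge0$. Its residual $r^*$ is at most $\gamma_0d$, with equality on the support of $x^*$. Off this support $r^*\ge0$, and its total mass is at most $1$. So the support of $x^*$ has volume at most $1/\gamma_0$. If $x\le x^*$, then $r=r^*+Q(x^*-x)$ gives $f_t(r)\le\gamma_0+(x^*-x)/t$. By~\eqref{eq:push}, every push preserves $x\le x^*$, and so does averaging.
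\end{proof}

\subsection{Lazy Walks and Heat Kernel PageRank}\label{sec:hk}
Nibble is based on the lazy walk, and the other two algorithms of~\cite{SRFM} approximate the heat kernel. We show that the set $U$ found for PageRank also serves for both of these diffusions.

\begin{theorem}\label{thm:hk}
For $T\ge1$, an $\epsilon$-approximation of the heat kernel or the lazy walk can be found with probability at least $1-\delta$ in $\tO(1/\epsilon)$ work and $\tO(\min\{\sqrt T,1/\epsilon\})$ depth. In the depth-first layout this takes $\tO(1+(1/\sqrt T+1/B)/\epsilon)$ transfers.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:pr} to $\chi_s$ with $\theta=c\epsilon/\log^2(2/\epsilon)$, for a small constant $c$. Let $p_\tau$ be the diffusion with parameter $\tau$. Let $p^U_\tau$ be the same diffusion, killed when it is outside $U$. We first show that $p_T-p_T^U\le\epsilon d/2$.

Fix $v$ and put $g(\tau)=(p_\tau(v)-p^U_\tau(v))/d(v)$. This is nonnegative at all admissible times, which are the multiples of $1/2$ for the lazy walk. Choose $\tau$ at random, exponentially with mean $T$ for the heat kernel, and with $\Pr[2\tau=i]=\alpha(1-\alpha)^i$ for the lazy walk. In both cases $\E\psi_\tau(z)=1/(1+Tz)$. Hence
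\begin{equation}\label{eq:avg}
\E g(\tau)=\bigl((Q^{-1}-Q_U^{-1})\chi_s\bigr)(v)/T\le\theta .
\end{equation}

By the spectral theorem, $g(\tau)=\sum_jc_je^{-\tau z_j}$ for $\tau>0$, where $z_j\ge0$ and $\sum_j|c_j|\le2$. Use this formula for all real $\tau>0$. It gives $|g^{(i)}(\tau)|\le2\,i!/\tau^i$. So the Taylor polynomial $P$ of $g$ at $T$, of degree $r=\lceil\log_2(1/\theta)\rceil$, is within $\theta$ of $g$ on $[T,3T/2]$.

Let $M$ be the maximum of $|P|$ on this interval. Markov's inequality for polynomials gives $|P'|\le4r^2M/T$. Thus $|g|\ge M/2-\theta$ on a subinterval of length $T/(8r^2)$. The random time lies in this subinterval with probability $\Omega(1/r^2)$, except possibly for a lazy walk with $T<8r^2$. In that case $\Pr[\tau=T]=\Omega(1/r^2)$. Either way,~\eqref{eq:avg} yields $g(T)=O(r^2\theta)\le\epsilon/2$.

It remains to compute $p_T^U$, which needs only the adjacency lists of $U$. Following~\cite{OSV}, we use a polynomial in a resolvent. Let $\beta$ be a large multiple of $\log(2/\epsilon)$, and substitute $y=Tz/(\beta+Tz)$. As a function of $y$, $\psi_T$ is analytic in the unit disk, and it is bounded by $e^{T|z|}\le e^{3\beta}$ for $|y|\le3/4$. A Taylor polynomial $P_1$ of degree $O(\beta)$ therefore has error at most $e^{-\beta}$ on $[0,1/2]$, and has size $e^{O(\beta)}$ on $[0,1]$.

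Let $P_2(y)=\Pr[\mathrm{Bin}(r',y)\le3r'/8]$. This polynomial takes values in $[0,1]$. It is within $e^{-r'/32}$ of $1$ on $[0,1/4]$, and of $0$ on $[1/2,1]$. For $z\in[0,2]$ with $y\ge1/4$, we have $0\le\psi_T(z)\le e^{-\beta/3}$. For a suitable $r'=O(\beta)$, the product $P_1P_2$ is thus within $\epsilon/4$ of $\psi_T$ for all $z\in[0,2]$.

The product has degree $O(\beta)$ and coefficients of size $e^{O(\beta)}$. We apply it to the restriction of $D^{-1/2}LD^{-1/2}$ to $U$ by Horner's rule. This takes $O(\beta)$ solves with the restriction of $L+(\beta/T)D$, each to accuracy $e^{-O(\beta)}$. All degrees are at least $1$, so the error in operator norm bounds the degree-normalized error.
\end{proof}

\subsection{Sweep Cut}\label{sec:sweep}
The parallel sweep cut of Shun et al.~\cite[Theorem 1]{SRFM} sorts the support of a vector and finds the conductance of every prefix. With high probability it takes nearly linear work and logarithmic depth in the volume of the support. We obtain the conductance guarantee of~\cite{ACL} at the following cost.

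\begin{theorem}\label{thm:cluster}
Let $0<\phi\le1/8$ and $2\le k\le m/8$, and let $S$ have volume at most $k$ and conductance at most $\phi$. For a set of seeds comprising at least half of the volume of $S$, the following holds with probability at least $1-\delta$. Given the seed, $k$, and $\phi$, one can find a set that contains the seed, has volume at most $8k$, and has conductance $O(\sqrt{\phi\log k})$. The work is $\tO(k)$ and the depth is $\tO(\min\{1/\sqrt\phi,k\})$. In the depth-first layout, the number of transfers is $\tO(1+k\sqrt\phi+k/B)$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:pr} with $T=1/(8\phi)$ and $\theta=1/(4k)$. Sweep in decreasing order of $x$, and return the best prefix of volume at most $8k$.

If the seed is drawn from $S$ in proportion to degree, each edge traversal leaves $S$ with probability at most $\phi$. The expected PageRank mass outside $S$ is thus at most $1/8$. For half of the seeds by volume it is at most $1/4$, and then $\sum_{v\in S}d(v)x(v)\ge T/2$.

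Let $\tau_j=2^jT/(8k)$ and $X_j=\{x>\tau_j\}$. Since $d^\top x\le T$, we have $\vol(X_0)\le8k$, and only $O(\log k)$ of these sets are nonempty. Also, $\sum_{j\ge1}\tau_j\vol(X_j)\ge T/2-\tau_1k=T/4$. So some $j\ge1$ has $\tau_j\vol(X_j)=\Omega(T/\log k)$. By~\eqref{eq:slice}, the slice $y$ of $x$ at $\tau_{j-1}$ satisfies
\[
\frac{y^\top Ly}{y^\top Dy}\le\frac1{\tau_{j-1}\vol(X_j)}=O(\phi\log k).
\]
By Cheeger's inequality, a level set of $y$ inside $X_0$ has conductance $O(\sqrt{\phi\log k})$. This set is a prefix of the sweep. Finally, $Qx\le\chi_s$ implies that $s$ is the unique maximum of $x$, so every prefix contains $s$.
\end{proof}

\section{Lower Bounds}
\myparagraph{Work and Depth}
The work bound below is the known argument from output size (see~\cite{LXYZ}). The depth bound is a pointer-chasing argument. Its hypothesis on the work includes every local running time.

\begin{theorem}\label{thm:depthlb}
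Consider algorithms that use adjacency arrays without preprocessing, succeed with constant probability, and do $o(\sqrt n)$ work when the other parameters are fixed. For $T\ge1$ and $\epsilon\le1/10$, an $\epsilon$-approximation of any of the three diffusions requires $\Omega(1/\epsilon)$ work and $\Omega(\min\{\sqrt T,1/\epsilon\})$ depth in the worst case. Finding a set of conductance at most $\beta$ requires depth $\Omega(\min\{1/\beta,k\})$, even if every vertex lies in a set of conductance $0$ and volume at most $k$.
\end{theorem}
\begin{proof}
All three diffusions satisfy $0\le\psi_T(z)\le1/(1+Tz)$ on $[0,2]$. On a star seeded at its center, the leaves receive total mass $(1-\psi_T(2))/2\ge1/3$. If there are $\lceil1/(3\epsilon)\rceil-1$ leaves, all of them must be output.

For the depth, take a disjoint union of cycles of length $r\ge3$, with uniformly random vertex names. Suppose that the algorithm has work $W$ and depth $H$. Count an output name as a probe, and call a probe fresh if its name was not seen in an earlier round. The position of a fresh name is uniform among the unassigned positions. So the probability that any fresh name lands on an already touched cycle is $O(W^2r/n)=o(1)$. Barring this event, the output contains at most $2H+1$ vertices of each cycle.

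Take $r=\min\{\lfloor\sqrt T\rfloor,\lfloor1/(5\epsilon)\rfloor\}$; the claim is trivial if $r<3$. The nonzero eigenvalues of $LD^{-1}$ on the cycle are $1-\cos(2\pi j/r)\ge8j^2/r^2$ for $1\le j\le r/2$, each with multiplicity at most two. The values of $\psi_T$ at these eigenvalues sum to at most $\pi^2r^2/(24T)<1/2$. Every vertex of the seed's cycle therefore has mass greater than $1/(2r)>2\epsilon$, and must be output. Hence $2H+1\ge r$.

For clustering, take $r=\lfloor k/2\rfloor$. If $2H+1<r$, the output has at least two boundary edges in each cycle that it meets. Its conductance is then at least $1/(2H+1)$.
\end{proof}

\myparagraph{Disk Transfers}
We use the indexability model of Hellerstein, Koutsoupias, and Papadimitriou~\cite{HKP}. A layout is a collection of blocks, each holding at most $B$ vertex names and any other precomputed data. It has \defn{redundancy} $\sigma\ge1$ if it stores at most $\sigma m$ names in total. Names are \defn{indivisible}: a query may output only the seed and names from blocks that it has read. Our algorithms obey this rule, with $\sigma=O(1)$.

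\begin{theorem}\label{thm:iolb}
Let $\epsilon\le1/10$, $T\ge2\log_2(1/\epsilon)$, and $B\ge1$. With indivisible names and redundancy $\sigma$, the worst-case number of transfers for an $\epsilon$-approximation of PageRank on connected graphs is
\[
\Omega\Bigl(1+\frac1{\epsilon B}+\frac1{\sigma\epsilon\sqrt T\log^{5/2}(1/\epsilon)}\Bigr).
\]
\end{theorem}
\begin{proof}
The star gives the first two terms. For the third, put $\Lambda=\log_2(1/\epsilon)$ and $a=\lfloor\sqrt{T/(2\Lambda)}\rfloor\ge1$. Take a connected cubic graph $G_0$ with $N$ vertices and girth greater than $3B/\epsilon$. Let $G$ be obtained by replacing each edge with a path of $a$ edges. The seeds are the vertices of $G_0$.

We first find vertices that must be output. PageRank at a vertex of $G$ is at least PageRank at any of its lifts in the universal cover, where we can solve $Qx=\chi_s$ explicitly. Let $\cosh\kappa=1+1/T$ and $c=\cosh(\kappa a)$. Then $\kappa a\le\Lambda^{-1/2}\le1$ and $c\le1+1/\Lambda$. Along a subdivided edge with end values $x'$ and $x''$, the solution is
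\[
\frac{x'\sinh(\kappa(a-i))+x''\sinh(\kappa i)}{\sinh(\kappa a)},\qquad 0\le i\le a .
\]
The unique bounded solution has value $x_0\gamma^j$ on the branch vertices at distance $ja$ from the seed. The equations at the branch vertices give $3c\gamma=1+2\gamma^2$, and hence
\[
\gamma=\frac2{3c+\sqrt{9c^2-8}}\ge\frac1{2(1+3/\Lambda)},\qquad x_0=\frac{\sinh(\kappa a)}{3(c-\gamma)\sinh\kappa}\ge\frac a6 .
\]
Values inside a path are at least $1/\sinh(1)$ times the smaller end value. Thus, for $j\le\Lambda$, every vertex within distance $ja$ has $p(v)/d(v)>a2^{-j}/(150T)$.

Let $r$ be the largest integer with $a2^{-(r+1)}/(150T)\ge\epsilon$. Then $r+1\le\Lambda$ and $2^r=\Omega(1/(\epsilon\sqrt{T\Lambda}))$. We may assume $r\ge1$, since otherwise the third term is $O(1)$. For each vertex $w$ of $G_0$, let $Z_w$ consist of $\lceil a/2\rceil$ consecutive vertices of one incident path, beginning with $w$. These sets are disjoint. A query at $s$ must output all of $Z_w$ whenever $w$ is at distance $r$ from $s$ in $G_0$.

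Let $A$ be the $0$--$1$ matrix of pairs at distance $r$ in $G_0$. For a block $X$, define $y_X(w)=|X\cap Z_w|/|Z_w|\in[0,1]$. Since $m=3Na/2$, we have $\sum_X\|y_X\|_2^2\le3\sigma N$. We claim that
\begin{equation}\label{eq:haagerup}
\|Ay_X\|_2\le(r+1)2^{r/2}\|y_X\|_2 ,
\end{equation}
which is a form of Haagerup's inequality~\cite{Haagerup}. The vertices within distance $r$ of the support of $y_X$ number at most $3B2^r$, which is less than the girth. They therefore induce a forest. Root each tree at a leaf, so that every vertex has at most two children. Split the pairs $(w,s)$ according to the number $j$ of upward edges on the path from $w$ to $s$. In class $j$, each $w$ occurs at most $2^{r-j}$ times and each $s$ at most $2^j$ times. By the Schur test each class has norm at most $2^{r/2}$, which proves~\eqref{eq:haagerup}.

Suppose that every seed $s$ can be answered from at most $t$ blocks. There are at least $2^r$ vertices at distance $r$ from $s$ in $G_0$, so the values $(Ay_X)(s)$ of those blocks sum to at least $2^r$. By Cauchy--Schwarz, $4^r\le t\sum_X(Ay_X)(s)^2$. Summing over $s$ and using~\eqref{eq:haagerup} gives $N4^r\le t(r+1)^22^r\cdot3\sigma N$. Thus $t\ge2^r/(3\sigma(r+1)^2)$.
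\end{proof}

\section{Other Related Work}
The bound of $\tO(\sqrt T)$ on the number of enlargements of an active set is due to Cui et al.~\cite{CWY} and Zhou~\cite{Zhou}, for methods that solve a full linear system after each enlargement. Theorem~\ref{thm:sampler}(c) plays the role of their energy and decay estimates. \textsc{Grow} is a batched relative of internal diffusion limited aggregation~\cite{LBG}. Andersen and Peres~\cite{AP} obtain local clusters from evolving sets, with work per unit of output volume proportional to $1/\sqrt\phi$, up to polylogarithmic factors in $n$. Yang et al.~\cite{TEA} estimate the heat kernel in time that is linear in $T$.

Our elimination step uses the martingale analysis of Kyng and Sachdeva~\cite{KS} and the terminal walks of Durfee et al.~\cite{DGGP}. Sachdeva and Zhao~\cite{SZ} combined these ideas in a parallel solver for a graph that is known in advance. The levels in Section~\ref{sec:sampler} allow elimination to proceed while the graph is being discovered. Kapralov et al.~\cite{KLNT} generate walks in few rounds of massively parallel computation, with resources that grow with the size of the whole graph.

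Nodine, Goodrich, and Vitter~\cite{NGV} study how to divide a graph into blocks for search. Mehlhorn and Meyer~\cite{MM} cut a tour of a spanning tree into pieces to speed up breadth-first search, and our layout uses the same idea. The STAG library of Macgregor and Sun~\cite{MS} runs local clustering from disk by fetching adjacency lists individually.

\section{Conclusion}
We have shown that the diffusions used in local clustering can be approximated in nearly linear work, with depth that is nearly optimal for local algorithms without preprocessing. Storing the graph in depth-first order reduces the number of block transfers from about $1/\epsilon$ by a factor of about $\min\{\sqrt T,B\}$.

Our results are theoretical. The polylogarithmic factors are large, and we have not analyzed finite-precision arithmetic or implemented the algorithms. The transfer lower bound covers PageRank with indivisible names. It remains open to extend it to encoded layouts and to the other two diffusions.

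\begin{thebibliography}{99}\small
\bibitem{AV} A. Aggarwal and J. S. Vitter. The input/output complexity of sorting and related problems. \emph{Commun. ACM}, 1988.
\bibitem{ACL} R. Andersen, F. Chung, and K. Lang. Local graph partitioning using PageRank vectors. In \emph{FOCS}, 2006.
\bibitem{AP} R. Andersen and Y. Peres. Finding sparse cuts locally using evolving sets. In \emph{STOC}, 2009.
\bibitem{BFS} G. E. Blelloch, D. Ferizovic, and Y. Sun. Just join for parallel ordered sets. In \emph{SPAA}, 2016.
\bibitem{CS} F. Chung and O. Simpson. Computing heat kernel pagerank and a local clustering algorithm. arXiv:1503.03155, 2015.
\bibitem{CWY} G. Cui, Z. Wei, and M. Yang. Revisiting local push: Faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076, 2026.
\bibitem{DGGP} D. Durfee, Y. Gao, G. Goranci, and R. Peng. Fully dynamic spectral vertex sparsifiers and applications. In \emph{STOC}, 2019.
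\bibitem{Haagerup} U. Haagerup. An example of a non nuclear $C^*$-algebra, which has the metric approximation property. \emph{Invent. Math.}, 1979.
\bibitem{HKP} J. M. Hellerstein, E. Koutsoupias, and C. H. Papadimitriou. On the analysis of indexing schemes. In \emph{PODS}, 1997.
\bibitem{KLNT} M. Kapralov, S. Lattanzi, N. Nouri, and J. Tardos. Efficient and local parallel random walks. arXiv:2112.00655, 2021.
\bibitem{KG} K. Kloster and D. F. Gleich. Heat kernel based community detection. In \emph{KDD}, 2014.
\bibitem{KS} R. Kyng and S. Sachdeva. Approximate Gaussian elimination for Laplacians: Fast, sparse, and simple. In \emph{FOCS}, 2016.
\bibitem{LBG} G. F. Lawler, M. Bramson, and D. Griffeath. Internal diffusion limited aggregation. \emph{Ann. Probab.}, 1992.
\bibitem{LLDM} J. Leskovec, K. J. Lang, A. Dasgupta, and M. W. Mahoney. Community structure in large networks: Natural cluster sizes and the absence of large well-defined clusters. \emph{Internet Math.}, 2009.
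\bibitem{LXYZ} R.-H. Li, Q. Xu, Y. Yang, and J. Zhou. Nearly optimal Personalized PageRank computation. arXiv:2610.06959, 2026.
\bibitem{MS} P. Macgregor and H. Sun. Spectral toolkit of algorithms for graphs: Technical report (1). arXiv:2304.03170, 2023.
\bibitem{MM} K. Mehlhorn and U. Meyer. External-memory breadth-first search with sublinear I/O. In \emph{ESA}, 2002.
\bibitem{NGV} M. H. Nodine, M. T. Goodrich, and J. S. Vitter. Blocking for external graph searching. \emph{Algorithmica}, 1996.
\bibitem{OSV} L. Orecchia, S. Sachdeva, and N. K. Vishnoi. Approximating the exponential, the Lanczos method and an $\tO(m)$-time spectral algorithm for balanced separator. In \emph{STOC}, 2012.
\bibitem{PS} R. Peng and D. A. Spielman. An efficient parallel solver for SDD linear systems. In \emph{STOC}, 2014.
\bibitem{SZ} S. Sachdeva and Y. Zhao. A simple and efficient parallel Laplacian solver. arXiv:2304.14345, 2023.
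\bibitem{SRFM} J. Shun, F. Roosta-Khorasani, K. Fountoulakis, and M. W. Mahoney. Parallel local graph clustering. arXiv:1604.07515, 2016.
\bibitem{ST} D. A. Spielman and S.-H. Teng. A local clustering algorithm for massive graphs and its application to nearly linear time graph partitioning. \emph{SIAM J. Comput.}, 2013.
\bibitem{Tropp} J. A. Tropp. Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.}, 2011.
\bibitem{TEA} R. Yang et al. Efficient estimation of heat kernel PageRank for local clustering. arXiv:1904.02707, 2019.
\bibitem{Zhou} B. Zhou. Accelerated local algorithms for personalized and regularized PageRank. arXiv:2609.14918, 2026.
\end{thebibliography}
\end{document}
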